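\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\pj}{\mathrm{Proj}}
\newcommand{\clip}{\mathrm{clip}}

\title{\LARGE\bfseries A Short Analysis of Two-Timescale Q-Learning\\ in Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the last-iterate finite-sample bound of Chen, Zhang, Mazumdar, Ozdaglar, and Wierman for two-timescale $Q$-learning with linear function approximation in zero-sum stochastic games. The algorithm and the assumptions are unchanged. The resulting bound is sharper: it lowers the sample complexity from $\tilde{\mathcal O}(\epsilon^{-11})$ to $\tilde{\mathcal O}(\epsilon^{-7})$, and it holds for every admissible projection radius, including an infinite one.

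The original proof builds a Lyapunov function from a generalized Moreau envelope. We observe that the slow-timescale update is a perturbed implicit step of entropy-regularized multiplicative weights. The Kullback--Leibler divergence from the quantal response equilibrium is therefore a Lyapunov function, and its drift follows from one identity and Pinsker's inequality. On the fast timescale, Bellman completeness reduces the Markovian noise to a single quadratic form, which we bound by coupling.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multi-agent reinforcement learning, a player often sees only the state and its own payoff, and the state space is often too large for a table of $Q$-values. Each player must then fit an approximate $Q$-function to data whose distribution changes as both players learn. Zero-sum stochastic games \cite{shapley} are a basic model for studying this problem.

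Chen, Zhang, Mazumdar, Ozdaglar, and Wierman \cite{source} designed a two-timescale $Q$-learning algorithm for this setting and bounded the Nash gap of its last iterate. They compare the policy update with smoothed best-response dynamics. This comparison takes the iterates outside the probability simplex, so they extend the regularized Nash gap by a generalized Moreau envelope, whose gradient, smoothness, and sensitivity must then be analyzed. The full argument uses nineteen lemmas, although the policy update itself is only a moving average. This raises a question:
\begin{center}
\textit{Does the same guarantee follow from a standard Lyapunov function and elementary estimates?}
\end{center}
We show that it does.

\subsection{Main Contributions}

\paragraph{A Direct Analysis of the Slow Timescale.} The algorithm updates its policy \emph{before} it plays. If the estimation error is measured against the policy actually played, the slow update becomes a perturbed \emph{implicit} multiplicative-weights step. The Kullback--Leibler (KL) divergence then contracts with no discretization error (Proposition~\ref{prop:slow}). This replaces the change of variable, the Moreau envelope, and the six lemmas on the envelope in \cite{source}.

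\paragraph{One Estimate for the Markovian Noise.} With the same choice of error, Bellman completeness makes the additive noise in the fast update conditionally centered. Mixing is needed only to show that the features excite every direction (Lemma~\ref{le:excite}). We need neither the five-term noise decomposition of \cite{source} nor a perturbation bound for stationary distributions.

\paragraph{A Sharper Last-Iterate Bound.} Theorem~\ref{thm:main} implies the bound of \cite{source} term by term. That bound is stated for every projection radius $M\geq\lambda^{-1/2}(1-\gamma)^{-1}$, while its proof takes $M$ equal to this threshold. For that radius, our proof is complete by the end of Appendix~\ref{ap:solve}. One further argument (Appendix~\ref{ap:radius}) covers all larger radii. It also covers the algorithm without projection, which \cite{source} leaves for future work.

\subsection{Related Work}

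\paragraph{Independent Learning in Stochastic Games.} To our knowledge, the proof in \cite{source} is the only previous proof of its main theorem. From that paper and its tabular predecessor \cite{chen23} (see also \cite{chen24}) we take the view of the outer loop as minimax value iteration, and the idea of tracking the sum of the two value estimates. Error propagation in such iterations is classical; see, e.g., \cite{perolat}. Last-iterate rates for other algorithms in the tabular setting appear in \cite{cai,zhang}.

\paragraph{Entropy Regularization in Games.} The Lyapunov function we use is known. Gao and Pavel \cite{gao} used it in dual form for continuous-time discounted score dynamics, and Leonardos, Piliouras, and Spendlove \cite{leonardos} used it for smooth $Q$-learning dynamics. The closest result is Proposition~1 of Cen, Wei, and Chi \cite{cen}, which proves KL contraction for the exact implicit update. Our Proposition~\ref{prop:slow} is a perturbed version of theirs. Converting KL divergence to a duality gap \cite{cai} and absorbing errors by Pinsker's inequality (see, e.g., \cite{ma}) are standard. Our contribution here is to recognize that the algorithm of \cite{source} has this implicit form.

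\paragraph{Finite-Sample Analysis and Stability.} Conditioning one mixing time into the past follows \cite{bhandari,srikant}, and the comparison with a chain whose policy is frozen follows \cite{zou}. For large radii we combine the energy inequality of the least-mean-squares algorithm \cite{hassibi} with Hajek's exponential drift method \cite{hajek}. Unprojected linear $Q$-learning was shown to be stable in \cite{meyn,liu} using a temperature that grows with the weights. Here the temperature is fixed.

\paragraph{Outline.} Sections~\ref{sec:setup} and~\ref{sec:alg} describe the game and the algorithm. Section~\ref{sec:results} states the bound, and Section~\ref{sec:slow} analyzes the slow timescale. The appendix contains the rest of the proof. We use no lemma from the works cited above.

\section{Problem Formulation}\label{sec:setup}

The game has a finite state space $\cS$, finite action spaces $\cA^1,\cA^2$, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. The opponent of player $i$ is denoted by $-i$. The rewards satisfy $R_1(s,a^1,a^2)=-R_2(s,a^2,a^1)\in[-1,1]$. A policy $\pi^i$ assigns to each state $s$ a distribution $\pi^i(s)$ on $\cA^i$, and the players randomize independently. Let $U^i(\pi^i,\pi^{-i})$ be the expected discounted reward of player $i$ when the initial state has a fixed distribution $\rho_o$. The Nash gap of $\pi=(\pi^1,\pi^2)$ is
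\[
\NG(\pi)=\sum_{i=1,2}\Big\{\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})-U^i(\pi^i,\pi^{-i})\Big\}=\sum_{i=1,2}\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i}).
\]

\paragraph{Notation.} Put $r=1/(1-\gamma)$ and $A_{\max}=\max_i|\cA^i|$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. The constants in $\lesssim$ and $O(\cdot)$ are absolute. For $v\in\R^{\cS}$, let $\cT^i(v)(s)$ be the matrix with entries
\[
\cT^i(v)(s,a^i,a^{-i})=R_i(s,a^i,a^{-i})+\gamma\sum_{s'}p(s'\mid s,a^1,a^2)v(s').
\]
For a matrix $X$ and a pair of mixed actions $\mu=(\mu^1,\mu^2)$, define
\begin{equation}\label{eq:gap}
\gap(X,\mu)=\max_{a}(X\mu^2)(a)-\min_{b}(X^\top\mu^1)(b).
\end{equation}
This is the length of an interval that contains both $(\mu^1)^\top X\mu^2$ and the max-min value of $X$.

\section{The Learning Dynamics}\label{sec:alg}

Player $i$ has features $\phi^i(s,a^i)\in\R^{d_i}$ of norm at most $1$. They are the rows of a matrix $\Phi^i$, and $\Phi^i_s$ consists of the rows belonging to state $s$. For a temperature $\tau>0$, let $\sigma_\tau(x)$ be the distribution proportional to $(e^{x(a)/\tau})_a$. Let $\Pi$ be the set of joint policies of the form $\pi^i(s)=\sigma_\tau(\Phi^i_s\theta^i)$ with $\theta^i\in\R^{d_i}$.

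Algorithm~\ref{alg} is the algorithm of \cite{source} with linear features and constant stepsizes. Its target networks enter only through the function $v_t^i$, so we display that function instead. The map $\pj_M$ is the projection onto the Euclidean ball of radius $M$ about the origin, and $\clip$ truncates each entry to $[-r,r]$.

\begin{algorithm}[ht]
\caption{Two-Timescale $Q$-Learning \cite{source}, for Player $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $w^i_{0,0}=\theta^i_{0,0}=0$, $v_0^i=0$, and a state $S_0$
\FOR{$t=0,1,2,\dots$}
\FOR{$k=0,\dots,K-1$}
\STATE $\theta^i_{t,k+1}=(1-\beta)\theta^i_{t,k}+\beta w^i_{t,k}$, which defines $\pi^i_{t,k+1}(s)=\sigma_\tau(\Phi^i_s\theta^i_{t,k+1})$
\STATE Draw $A^i_k\sim\pi^i_{t,k+1}(S_k)$, and observe the reward and the next state $S_{k+1}$
\STATE $w^i_{t,k+1}=\pj_M\big[w^i_{t,k}+\alpha\phi^i(S_k,A^i_k)\big(R_i(S_k,A_k^i,A_k^{-i})+\gamma v^i_t(S_{k+1})-\phi^i(S_k,A^i_k)^\top w^i_{t,k}\big)\big]$
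\ENDFOR
\STATE $v^i_{t+1}(s)=\pi^i_{t,K}(s)^\top\clip(\Phi^i_sw^i_{t,K})$
\STATE Carry over $w^i_{t+1,0}=w^i_{t,K}$, $\theta^i_{t+1,0}=\theta^i_{t,K}$, and the current state
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Last-Iterate Finite-Sample Analysis}\label{sec:results}

We work under the two assumptions of the main theorem of \cite{source}.

\begin{assumption}[Mixing and excitation]\label{as:mix}
Each $\pi\in\Pi$ induces an irreducible and aperiodic chain on $\cS$, with transition matrix $P_\pi$ and stationary distribution $\mu_\pi$. Moreover:
\begin{enumerate}
\item[(1)] There are $C>0$ and $\rho\in(0,1)$ such that $\|P_\pi^k(s,\cdot)-\mu_\pi\|_{\mathrm{TV}}\leq C\rho^k$ for all $\pi\in\Pi$, $s$, and $k$.
\item[(2)] $\lambda:=\min_i\inf_{\pi\in\Pi}\lambda_{\min}\big(\sum_{s,a}\mu_\pi(s)\pi^i(a\mid s)\phi^i(s,a)\phi^i(s,a)^\top\big)$ is positive.
\end{enumerate}
\end{assumption}

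\begin{assumption}[Bellman completeness]\label{as:complete}
Let $i\in\{1,2\}$, $\pi\in\Pi$, and $\tilde w\in\R^{d_i}$, and put $v(s)=\pi^i(s)^\top\clip(\Phi^i_s\tilde w)$. Then some $w\in\R^{d_i}$ satisfies $\Phi^i_sw=\cT^i(v)(s)\pi^{-i}(s)$ for all $s$.
\end{assumption}

The mixing time $z_\beta$ is the least integer $k\geq1$ such that $\|P^k_\pi(s,\cdot)-\mu_\pi\|_{\mathrm{TV}}\leq\beta$ for all $\pi\in\Pi$ and all $s$. It grows at most logarithmically in $1/\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mix} and~\ref{as:complete} hold, and let both players run Algorithm~\ref{alg} with $\tau\leq r$, $\alpha>0$, $\beta\in(0,1]$, and $r\lambda^{-1/2}\leq M\leq\infty$. Then, for all $T\geq0$ and $K\geq1$,
\begin{equation}\label{eq:main}
\E[\NG(\pi_{T,K})]\lesssim r^2\gamma^{T+1}+r^2\tau\log A_{\max}+\frac{r^5e^{-\beta K/2}}{\tau\lambda^{1/2}}+\frac{r^5z_\beta\alpha^{1/2}}{\tau\lambda}+\frac{r^6\beta}{\tau^2\lambda^2\alpha}.
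\end{equation}
\end{theorem}

The five terms come from value iteration, softmax smoothing, the start of each inner loop, sampling noise, and the lag of the fast iterate behind the policy. The main theorem of \cite{source} follows by comparing terms.

\begin{corollary}[Main theorem of \cite{source}]\label{cor}
In the setting of Theorem~\ref{thm:main}, for all $T\geq1$ and $K\geq z_\beta$,
\begin{align}
\E[\NG(\pi_{T,K})]\lesssim{}&\frac{A_{\max}^2r^4T\gamma^{T-1}}{\tau^2}+r^2\tau\log A_{\max}+\frac{A_{\max}^3r^7K(1-\beta/2)^{(K-z_\beta-1)/2}}{\tau^3\lambda}\nonumber\\
&+\frac{A_{\max}^2r^{13/2}z_\beta\alpha^{1/2}}{\tau^{5/2}\lambda^{5/4}}+\frac{A_{\max}^3r^7\beta}{\tau^3\lambda^2\alpha}+\frac{A_{\max}^3r^7z_\beta^2\alpha}{\tau^4\lambda^{5/2}}+\frac{A_{\max}^5r^8\beta^2}{\tau^5\lambda^4\alpha^2}.\label{eq:old}
\end{align}
Moreover, an expected Nash gap of at most $\epsilon\in(0,1)$ is reached with $\tilde{\mathcal O}(r^{25}\lambda^{-4}\epsilon^{-7})$ samples, where $\tilde{\mathcal O}$ hides logarithms and the dependence on $C$ and $\rho$.
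\end{corollary}

\begin{proof}
We have $r/\tau\geq1$, $\lambda\leq1$, and $e^{-\beta}\leq1-\beta/2$. Hence the five terms of \eqref{eq:main} are at most the first five terms of \eqref{eq:old}, in order. Each term of \eqref{eq:main} becomes a small multiple of $\epsilon$ if we choose, up to the hidden factors, $\tau=\epsilon r^{-2}$, $\alpha=\lambda^2\epsilon^4r^{-14}$, $\beta=\lambda^4\epsilon^7r^{-24}$, $K=1/\beta$, and $T=r$.
\end{proof}

\begin{remark}
The stepsize condition of \cite{source} includes $\tau\leq r$ and $\beta\leq\lambda\alpha\leq1$, so it implies ours. As in the proof given there, $\pi_{T,K}$ is the output of the inner loop that uses $v_T$. The same comparison proves \eqref{eq:old} for $\pi_{T-1,K}$, where the pseudocode of \cite{source} stops. The printed statement also allows $T=0$, and its definition of mixing time allows $z_\beta=0$. Inequality \eqref{eq:old} can fail in each of these two boundary cases; see Appendix~\ref{ap:boundary}.
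\end{remark}

\section{A Lyapunov Function for the Slow-Timescale Iterates}\label{sec:slow}

Fix an inner loop $t$ and a state $s$, and put $x^i_k=\Phi^i_s\theta^i_{t,k}$. At step $k$ the opponent plays $\pi^{-i}_{t,k+1}$, so we regard $\Phi^i_sw^i_{t,k}$ as an estimate of the payoff vector against that policy. Line~4 then takes the form
\begin{equation}\label{eq:implicit}
x^i_{k+1}=(1-\beta)x^i_k+\beta\big(X_i\mu^{-i}_{k+1}+e^i_k\big),\qquad\mu^i_k=\sigma_\tau(x^i_k),
\end{equation}
where $X_1=\cT^1(v^1_t)(s)$, $X_2=-X_1^\top$, and $e_k^i$ collects the errors. The following result is deterministic and makes no assumption on these errors.

\begin{proposition}\label{prop:slow}
Suppose that \eqref{eq:implicit} holds for $0\leq k<K$, with $\beta\in(0,1]$, $X_2=-X_1^\top$, and $\|X_1\|_\infty\leq r$. Then $\gap(X_1,\mu_K)\leq2\tau\log A_{\max}+(r/\tau)\sqrt{2W}$, where
\[
W=\sum_{i=1,2}\Big[(1-\beta)^K(\|x^i_0\|_\infty+r)^2+\beta\sum_{k=0}^{K-1}(1-\beta)^{K-1-k}\|e^i_k\|_\infty^2\Big].
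\]
\end{proposition}

\begin{proof}
Brouwer's theorem gives a pair $\mu_*$ with $\mu^i_*=\sigma_\tau(x^i_*)$ and $x^i_*=X_i\mu^{-i}_*$. This is a quantal response equilibrium \cite{mckelvey}. Below, inner products and KL divergences of pairs are summed over the two players. Our Lyapunov function is
\[
V_k=\KL(\mu_*\,\|\,\mu_k).
\]
The vectors $(x^i_k-x^i_*)/\tau$ and $\log\mu^i_k-\log\mu^i_*$ differ by a constant vector. Therefore every pair $\mu$ of mixed actions satisfies
\begin{equation}\label{eq:three}
\tau^{-1}\langle\mu-\mu_*,x_k-x_*\rangle=V_k+\KL(\mu\,\|\,\mu_*)-\KL(\mu\,\|\,\mu_k).
\end{equation}
Pinsker's inequality $\KL(\mu^i\,\|\,\mu_*^i)\geq\frac12\|\mu^i-\mu_*^i\|_1^2$ and $ab-a^2/2\leq b^2/2$ give, for every pair of vectors $e$,
\begin{equation}\label{eq:pinsker}
\tau^{-1}\langle\mu-\mu_*,e\rangle-\KL(\mu\,\|\,\mu_*)\leq\frac1{2\tau^2}\sum_i\|e^i\|_\infty^2.
\end{equation}

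Write \eqref{eq:implicit} as
\[
x^i_{k+1}-x^i_*=(1-\beta)(x^i_k-x^i_*)+\beta X_i(\mu^{-i}_{k+1}-\mu^{-i}_*)+\beta e^i_k.
\]
Take the inner product with $(\mu^i_{k+1}-\mu^i_*)/\tau$ and sum over $i$. The matrix terms cancel because $X_2=-X_1^\top$. Using \eqref{eq:three} on both sides and dropping $-\KL(\mu_{k+1}\,\|\,\mu_k)\leq0$, we get
\[
V_{k+1}\leq(1-\beta)V_k+\beta\Big[\tau^{-1}\langle\mu_{k+1}-\mu_*,e_k\rangle-\KL(\mu_{k+1}\,\|\,\mu_*)\Big]\leq(1-\beta)V_k+\frac{\beta}{2\tau^2}\sum_i\|e^i_k\|^2_\infty.
\]
Taking $\mu=\mu_0$ in \eqref{eq:three} and \eqref{eq:pinsker} gives $V_0\leq\sum_i\|x^i_0-x^i_*\|^2_\infty/(2\tau^2)$. Since $\|x_*^i\|_\infty\leq r$, it follows that $V_K\leq W/(2\tau^2)$.

The distribution $\mu^i_*$ maximizes $\langle\cdot,x^i_*\rangle$ plus $\tau$ times the entropy, so $\max_ax^i_*(a)\leq\langle\mu^i_*,x^i_*\rangle+\tau\log A_{\max}$. Summing over $i$ gives $\gap(X_1,\mu_*)\leq2\tau\log A_{\max}$. Finally, by Pinsker's inequality,
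\[
\gap(X_1,\mu_K)-\gap(X_1,\mu_*)\leq r\sum_i\|\mu^i_K-\mu^i_*\|_1\leq2r\sqrt{V_K}.\qedhere
\]
\end{proof}

\section{Conclusion}

Reading the slow update as an implicit multiplicative-weights step gives a short proof of the guarantee in \cite{source}, with a better rate and no upper limit on the projection radius. We do not claim that the rate is optimal. The main limitation is Assumption~\ref{as:mix}(2), which covers nearly deterministic policies and so excludes tabular features when a player has several actions. For finite $M$, our proof uses Assumption~\ref{as:mix} only for policies with $\|\theta^i\|\leq M$. Removing the projection under a weaker exploration assumption remains open.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:main}}

We first bound the Nash gap by the errors of the inner loops (Appendices~\ref{ap:gap} and~\ref{ap:outer}). We then analyze the fast iterates (Appendix~\ref{ap:inner}) and combine the result with Proposition~\ref{prop:slow} (Appendix~\ref{ap:solve}).

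\subsection{Notation}

Write $z=z_\beta$ and
\[
\kappa=\frac r\tau\geq1,\qquad\delta=\frac{z\alpha^{1/2}}{\lambda}+\frac{\kappa\beta}{\lambda^2\alpha},\qquad\eta=\lambda^{-1/2}e^{-\beta K/2}+\delta.
\]
The last three terms of \eqref{eq:main} add up to $r^4\kappa\eta$. Since $\NG\leq2r$, we may assume that $\kappa\delta\leq1/20$. As $\lambda\leq1\leq\kappa$, this gives
\begin{equation}\label{eq:small}
\kappa z^2\alpha\leq\lambda/400,\qquad\kappa\beta\leq\lambda\alpha/20,
\end{equation}
which we use throughout the proof. The definitions also give
\begin{equation}\label{eq:T}
\|\cT^i(v)-\cT^i(v')\|_\infty\leq\gamma\|v-v'\|_\infty,\qquad\cT^2(v)(s)=-\cT^1(-v)(s)^\top,\qquad\|\cT^i(v^i_t)\|_\infty\leq r.
\end{equation}
Let $\mathcal B(v)(s)$ be the max-min value of $\cT^1(v)(s)$. By \eqref{eq:T}, $\mathcal B$ is a $\gamma$-contraction. Its fixed point $v_*$ satisfies $\|v_*\|_\infty\leq r$. The two errors at the end of inner loop $t$ are
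\[
g_t=\max_s\gap\big(\cT^1(v^1_t)(s),\pi_{t,K}(s)\big),\qquad\zeta_t=\max_{i,s}\big\|\Phi^i_sw^i_{t,K}-\cT^i(v^i_t)(s)\pi^{-i}_{t,K}(s)\big\|_\infty.
\]

\subsection{Bounding the Nash Gap}\label{ap:gap}

\begin{lemma}\label{le:gap}
For every $t$, we have $\NG(\pi_{t,K})\leq2r\big(g_t+2\gamma\|v^1_t-v_*\|_\infty\big)$.
\end{lemma}

\begin{proof}
Put $\pi=\pi_{t,K}$ and $c=g_t+2\gamma\|v^1_t-v_*\|_\infty$. By \eqref{eq:T}, $\gap(\cT^1(v_*)(s),\pi(s))\leq c$. The interval in \eqref{eq:gap} contains $v_*(s)$, so all entries of $\cT^1(v_*)(s)\pi^2(s)$ are at most $v_*(s)+c$. Thus, when any policy $\hat\pi^1$ plays against $\pi^2$,
\[
\E\big[R_1(S_k,A_k^1,A_k^2)+\gamma v_*(S_{k+1})-v_*(S_k)\big]\leq c.
\]
Multiplying by $\gamma^k$ and summing gives $U^1(\hat\pi^1,\pi^2)\leq\rho_o^\top v_*+rc$. The other endpoint of the interval gives $U^2(\hat\pi^2,\pi^1)\leq-\rho_o^\top v_*+rc$ in the same way. Add the two bounds.
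\end{proof}

\subsection{Analysis of the Outer Loop}\label{ap:outer}

\begin{lemma}\label{le:outer}
For every $t$,
\[
\|v^1_{t+1}-v_*\|_\infty\leq\gamma\|v^1_t-v_*\|_\infty+g_t+\zeta_t,\qquad\|v^1_{t+1}+v^2_{t+1}\|_\infty\leq\gamma\|v^1_t+v^2_t\|_\infty+2\zeta_t.
\]
\end{lemma}

\begin{proof}
Put $f^i=\pi^i_{t,K}(s)^\top\cT^i(v^i_t)(s)\pi^{-i}_{t,K}(s)$. Truncation does not increase the distance to a point of $[-r,r]$, so $|v^i_{t+1}(s)-f^i|\leq\zeta_t$. By \eqref{eq:gap}, $|f^1-\mathcal B(v^1_t)(s)|\leq g_t$, and the first claim follows because $\mathcal B$ is a contraction. By \eqref{eq:T}, $|f^1+f^2|\leq\gamma\|v^1_t+v^2_t\|_\infty$, which gives the second.
\end{proof}

\subsection{Analysis of the Inner Loop}\label{ap:inner}

We now number the steps consecutively across inner loops, stack the two players, and divide by $r$. Thus $w_{tK+j}=(w^1_{t,j},w^2_{t,j})/r$ and $\theta_{tK+j}=(\theta^1_{t,j},\theta^2_{t,j})/r$, and step $k$ uses the joint policy $\pi_{k+1}$. For a step $k$ of loop $t$, let
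\[
\phi_k=\begin{pmatrix}\phi^1(S_k,A^1_k)&0\\0&\phi^2(S_k,A^2_k)\end{pmatrix},\qquad y_k^i=\frac{R_i(S_k,A^i_k,A^{-i}_k)+\gamma v^i_t(S_{k+1})}{r}\in[-1,1].
\]
The matrix $\phi_k$ has operator norm at most $1$, and the updates read
\[
w_{k+1}=\pj(w_k+\alpha\phi_k\Delta_k),\qquad\Delta_k=y_k-\phi_k^\top w_k,\qquad\theta_{k+1}=\theta_k+\beta(w_k-\theta_k).
\]
Here $\pj$ projects onto a product of two balls of radius $M/r\geq\lambda^{-1/2}$. Let $\mathcal F_k$ be the history up to and including $S_k$, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. Both $w_k$ and $\theta_{k+1}$ are $\mathcal F_k$-measurable.

The derivative of $\mu=\sigma_\tau(x)$ in a direction $h$ has entries $\mu(a)(h(a)-\mu^\top h)/\tau$. By Cauchy--Schwarz, its $\ell_1$ norm is at most $\|h\|_\infty/\tau$. This and Assumption~\ref{as:mix}(2) give, respectively,
\begin{equation}\label{eq:lip}
\max_s\|\pi^i_k(s)-\pi^i_l(s)\|_1\leq\kappa\|\theta^i_k-\theta^i_l\|,\qquad\lambda^{1/2}\|u\|\leq\|\Phi^iu\|_\infty\leq\|u\|\quad(u\in\R^{d_i}).
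\end{equation}

\begin{lemma}\label{le:moment}
For all $k$, we have $\|w_k\|_{L^4}\lesssim\lambda^{-1/2}$, where $\|w\|_{L^4}=(\E\|w\|^4)^{1/4}$.
\end{lemma}

For $M=r\lambda^{-1/2}$ this is immediate from the projection. Larger radii are treated in Appendix~\ref{ap:radius}. Since $\theta_k$ is a convex combination of $w_0,\dots,w_k$, the lemma implies
\begin{equation}\label{eq:steps}
\|\theta_k\|_{L^4}+\|\Delta_k\|_{L^4}\lesssim\lambda^{-1/2},\quad\|w_{k+1}-w_k\|_{L^4}\lesssim\alpha\lambda^{-1/2},\quad\|\theta_{k+1}-\theta_k\|_{L^4}\lesssim\beta\lambda^{-1/2}.
\end{equation}

The next lemma is our only use of mixing. It does not rely on Lemma~\ref{le:moment}.

\begin{lemma}\label{le:excite}
Let $D_{k,j}=\sum_{l=k}^j\min\{1,\kappa\|\theta_{l+1}-\theta_{k+1}\|\}$. If $j\geq k+z$ and the vector $u$ is $\mathcal F_k$-measurable, then
\[
\E_k\|\phi_j^\top u\|^2\geq(\lambda-\beta-\E_kD_{k,j})\|u\|^2.
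\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_k$, and run a second trajectory from $S_k$ under the frozen policy $\pi_{k+1}$. While the two trajectories agree, couple their joint actions maximally, and use the same next state when the actions coincide. By \eqref{eq:lip}, they first disagree at step $l$ with probability at most $\E_k\min\{1,\kappa\|\theta_{l+1}-\theta_{k+1}\|\}$. At time $j$, the frozen chain is within $\beta$ of stationarity. Hence the law of $(S_j,A^1_j,A^2_j)$ is within $\beta+\E_kD_{k,j}$ in total variation of the stationary law under $\pi_{k+1}$. The variable $\|\phi_j^\top u\|^2$ takes values in $[0,\|u\|^2]$, and its stationary mean is at least $\lambda\|u\|^2$.
\end{proof}

For a step $k$ of loop $t$, define the target $w^*_k$ and the error $u_k$ by
\[
r\,\Phi^i_sw^{*,i}_k=\cT^i(v^i_t)(s)\pi^{-i}_{k+1}(s)\quad\text{for all }i,s,\qquad u_k=w_k-w^*_k.
\]
The target exists by Assumption~\ref{as:complete}, applied to the policy that defines $v^i_t$ paired with $\pi^{-i}_{k+1}$ (for $t=0$, take $\tilde w=0$). By \eqref{eq:T} and \eqref{eq:lip}, it is unique and $\|w^{*,i}_k\|\leq\lambda^{-1/2}$. In particular, it is $\mathcal F_k$-measurable and is fixed by $\pj$.

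\begin{lemma}\label{le:track}
For all $t\geq0$ and $0\leq j<K$, we have $\E\|u_{tK+j}\|^2\lesssim\lambda^{-1}e^{-\lambda\alpha j}+\delta^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{le:moment} gives $\|u_k\|_{L^4}\lesssim\lambda^{-1/2}$. Since $\lambda\alpha z\leq1$, this proves the claim for $j\leq z$. For consecutive steps of the same loop, \eqref{eq:T} and \eqref{eq:lip} give $\|w^*_{k+1}-w^*_k\|\leq\kappa\lambda^{-1/2}\|\theta_{k+2}-\theta_{k+1}\|$. By \eqref{eq:steps} and \eqref{eq:small},
\begin{equation}\label{eq:target}
\|w^*_{k+1}-w^*_k\|_{L^4}\lesssim\kappa\beta/\lambda,\qquad\|u_{k+1}-u_k\|_{L^4}\lesssim\alpha\lambda^{-1/2}.
\end{equation}

Now let steps $k-z,\dots,k+1$ belong to loop $t$. By the definition of the target,
\[
\E[y^i_k\mid\mathcal F_k,A^i_k]=\phi^i(S_k,A^i_k)^\top w^{*,i}_k.
\]
Therefore $\E_k\langle u_k,\phi_k\Delta_k\rangle=-\E_k\|\phi_k^\top u_k\|^2$. Since $\pj$ is nonexpansive,
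\begin{equation}\label{eq:onestep}
\E\|w_{k+1}-w^*_k\|^2\leq\E\|u_k+\alpha\phi_k\Delta_k\|^2\leq\E\|u_k\|^2-2\alpha\E\|\phi_k^\top u_k\|^2+O(\alpha^2/\lambda).
\end{equation}

To bound the middle term, put $\psi(u)=\|\phi_k^\top u\|^2-\lambda\|u\|^2$. Then $|\psi(u)-\psi(u')|\leq\|u-u'\|\,\|u+u'\|$, so \eqref{eq:target} gives $\E|\psi(u_k)-\psi(u_{k-z})|\lesssim z\alpha/\lambda$. By Lemma~\ref{le:excite}, H\"older's inequality, \eqref{eq:steps}, and \eqref{eq:small},
\[
-\E\psi(u_{k-z})\leq\E\big[(\beta+D_{k-z,k})\|u_{k-z}\|^2\big]\lesssim\frac{\beta+z^2\kappa\beta\lambda^{-1/2}}{\lambda}\lesssim\frac{z^2\alpha}{\lambda}.
\]
Thus the right side of \eqref{eq:onestep} is at most $(1-2\lambda\alpha)\E\|u_k\|^2+O(z^2\alpha^2/\lambda)$.

Finally, apply $\|a+b\|^2\leq(1+\lambda\alpha)\|a\|^2+(1+\frac1{\lambda\alpha})\|b\|^2$ with $a=w_{k+1}-w^*_k$ and $b=w^*_k-w^*_{k+1}$. Using \eqref{eq:target},
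\[
\E\|u_{k+1}\|^2\leq(1-\lambda\alpha)\E\|u_k\|^2+O\Big(\frac{z^2\alpha^2}{\lambda}+\frac{\kappa^2\beta^2}{\lambda^3\alpha}\Big)\leq(1-\lambda\alpha)\E\|u_k\|^2+O(\lambda\alpha\delta^2).
\]
Iterating from $k=tK+z$ proves the lemma.
\end{proof}

\subsection{Solving the Recursion}\label{ap:solve}

At the last step $k$ of loop $t$, we have $\zeta_t\leq r\|w_{k+1}-w^*_k\|\leq r\|u_k\|+r\|w_{k+1}-w_k\|$. Note that $\lambda\alpha\geq2\beta$ and $\alpha\lambda^{-1/2}\leq\delta$. Hence Lemma~\ref{le:track} and \eqref{eq:steps} give $\E\zeta_t^2\lesssim r^2\eta^2$ for all $t$. Since $v^1_0+v^2_0=0$, Lemma~\ref{le:outer} and the triangle inequality in $L^2$ then give
\[
\E\|v^1_t+v^2_t\|_\infty^2\lesssim r^4\eta^2.
\]

Next, apply Proposition~\ref{prop:slow} to loop $t$ at each state $s$. By \eqref{eq:T}, the quantities in \eqref{eq:implicit} satisfy
\[
\|x^i_0\|_\infty\leq r\|\theta_{tK}\|,\qquad\|e^i_j\|_\infty\leq r\|u_{tK+j}\|+\|v^1_t+v^2_t\|_\infty.
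\]
The last term accounts for replacing $\cT^2(v^2_t)(s)$ by $-\cT^1(v^1_t)(s)^\top$. These bounds do not depend on $s$. Since $\beta\sum_{j<K}(1-\beta)^{K-1-j}e^{-2\beta j}\lesssim e^{-\beta K}$, Lemma~\ref{le:track} and \eqref{eq:steps} yield $\E[\max_sW]\lesssim r^4\eta^2$. Therefore, for all $t$,
\[
\E[g_t+\zeta_t]\lesssim G:=\tau\log A_{\max}+r^2\kappa\eta.
\]
Lemma~\ref{le:outer} now gives $\E\|v^1_T-v_*\|_\infty\lesssim r\gamma^T+rG$, and Lemma~\ref{le:gap} gives
\[
\E[\NG(\pi_{T,K})]\lesssim r^2\gamma^{T+1}+r^2G.
\]
This is \eqref{eq:main}.\qed

\subsection{Proof of Lemma~\ref{le:moment} for Larger Projection Radii}\label{ap:radius}

We show that
\[
Y_k=\|w_k\|^2+b_k,\qquad\text{where }\xi_k=w_k-\theta_k\text{ and }b_k=\max\{\|\xi_k\|-10\alpha/\beta,\,0\},
\]
has negative drift whenever it is large. If $b_k$ is large, averaging reduces it. Otherwise the policy moves slowly, and excitation reduces $\|w_k\|^2$.

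\paragraph{Pathwise Bounds.} Put $h_k=\|\phi_k^\top w_k\|$. Since $\alpha\leq1$ and $\pj$ does not increase the norm,
\[
\|w_{k+1}\|^2\leq\|w_k\|^2+2\alpha\langle\phi_k^\top w_k,\Delta_k\rangle+\alpha\|\Delta_k\|^2=\|w_k\|^2+\alpha(\|y_k\|^2-h_k^2)\leq\|w_k\|^2+\alpha(2-h_k^2).
\]
Also $\|w_{k+1}-w_k\|\leq\alpha(\sqrt2+h_k)\leq\alpha(2+h_k^2/2)$ and $\xi_{k+1}=(1-\beta)\xi_k+w_{k+1}-w_k$. Fix $k$, and set
\[
n=2z,\qquad\bar\alpha=n\alpha\leq\frac1{200},\qquad Z=\alpha\sum_{j=k}^{k+n-1}h_j^2,\qquad m=2\bar\alpha+\frac Z2.
\]
Summing the one-step bounds gives, for $k\leq j\leq k+n$,
\begin{equation}\label{eq:block}
\|w_{k+n}\|^2\leq\|w_k\|^2+2\bar\alpha-Z,\qquad\|w_j-w_k\|\leq m,\qquad\|\xi_j\|\leq(1-\beta)^{j-k}\|\xi_k\|+m.
\end{equation}
In particular,
\begin{equation}\label{eq:Y}
Y_{k+n}\leq Y_k+4\bar\alpha-Z/2.
\end{equation}

\paragraph{Negative Drift.} Let $L=200/\lambda$, so that $nz\alpha L\leq1$ by \eqref{eq:small}. We claim that
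\begin{equation}\label{eq:drift}
\E_ke^{Y_{k+n}-Y_k}\leq e^{-\bar\alpha}\qquad\text{whenever }Y_k\geq L+1.
\end{equation}

Suppose first that $b_k\geq1$. Since $n\beta\leq1$, we have $(1-\beta)^n\|\xi_k\|\leq(1-n\beta/2)\|\xi_k\|\leq\|\xi_k\|-5\bar\alpha$. By \eqref{eq:block}, $b_{k+n}\leq b_k-5\bar\alpha+m$, and so $Y_{k+n}\leq Y_k-\bar\alpha$.

Suppose next that $b_k<1$, so that $\|w_k\|^2\geq L$. Put $u=\sqrt L\,w_k/\|w_k\|$ and $\bar Z=\min\{Z,1\}$. If $Z\leq1$, then $m\leq1$, and \eqref{eq:block} gives $\|\phi_j^\top u\|\leq h_j+1$ and $\|\theta_{j+1}-\theta_j\|=\beta\|\xi_j\|\leq11\alpha$ throughout the block. In that case,
\[
\alpha\sum_{j=k+z}^{k+n-1}\|\phi_j^\top u\|^2\leq2\bar Z+\bar\alpha,\qquad D_{k,k+n-1}\leq11\kappa n^2\alpha+n\bar Z.
\]
Both inequalities also hold if $Z>1$, because their left sides never exceed $z\alpha L\leq1$ and $n$, respectively. By \eqref{eq:small}, $\beta+11\kappa n^2\alpha\leq\lambda/2$. Applying Lemma~\ref{le:excite} to each of the $z$ terms of the sum gives
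\[
2\E_k\bar Z+\bar\alpha\geq z\alpha L\big(\lambda/2-n\E_k\bar Z\big)\geq50\bar\alpha-\E_k\bar Z.
\]
Thus $\E_k\bar Z\geq15\bar\alpha$. Since $e^{-Z/2}\leq1-\bar Z/3$, inequality \eqref{eq:Y} yields $\E_ke^{Y_{k+n}-Y_k}\leq e^{4\bar\alpha}(1-5\bar\alpha)\leq e^{-\bar\alpha}$. This proves \eqref{eq:drift}.

\paragraph{The Moment Bound.} Use \eqref{eq:drift} when $Y_k\geq L+1$ and \eqref{eq:Y} otherwise. Then
\[
\E e^{Y_{k+n}}\leq e^{-\bar\alpha}\E e^{Y_k}+(e^{4\bar\alpha}-e^{-\bar\alpha})e^{L+1}.
\]
Since $Y_0=0$, induction gives $\E e^{Y_k}\leq6e^{L+1}$ whenever $n$ divides $k$. The inequality $Y_k^2\leq2L^2+4e^{Y_k-L}$ then gives $\E Y_k^2\lesssim\lambda^{-2}$. For $k\leq j<k+n$, we have $\|w_j\|^2\leq\|w_k\|^2+2\bar\alpha\leq Y_k+1$. Hence $\E\|w_j\|^4\lesssim\lambda^{-2}$ for all $j$.\qed

\section{The Two Boundary Cases}\label{ap:boundary}

The following examples are not part of the proof. They show why Corollary~\ref{cor} requires $z_\beta\geq1$ and $T\geq1$. Both satisfy the two assumptions and, for small $\beta$, the stepsize condition of \cite{source}.

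\paragraph{Zero Mixing Time.} If $k=0$ is allowed in the definition of $z_\beta$, then $z_\beta=0$ forces $\beta\geq1/2$ or $|\cS|=1$. In the first case, the condition $\alpha\leq1/\lambda$ makes the fifth term of \eqref{eq:old} at least $r/2$, so \eqref{eq:old} holds trivially. In the second case it can fail.

Take one state and $\gamma=0$. Give player~1 the actions $a=\pm1$, with feature $a$ and reward $a$. Give player~2 one action, with feature $1/2$. Then $\lambda=1/4$. With $\alpha=4$ and $M=2$, the fast iterates of player~1 are $0,2,-2,2,\dots$, so $|\theta^1_{t,k}|\leq2\beta$. Take $T=2$, let $K\to\infty$, and then let $\beta\to0$. The Nash gap tends to $1$, while the right side of \eqref{eq:old} with $z_\beta=0$ tends to $\tau\log2$. This is a contradiction for small $\tau$.

\paragraph{No Value Update.} Take $\gamma=1/2$ and states $(x,c)\in\{\pm1\}\times\{0,1\}$. Player~2 has one action and tabular features. Player~1 has actions $a=\pm1$, reward $x$, and features $(1,x,ac)/\sqrt3$. In the next state, $c'$ is a fair coin, and $x'$ is independent of $c'$ with mean $ac/2$.

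In loop $0$, the target payoff of player~1 is $x$, which does not depend on the action. Let $K\to\infty$, and then let $\alpha\to0$ with $\beta=\alpha^2$. By Lemma~\ref{le:track} and Line~4, $\pi^1_{0,K}$ tends in probability to the uniform policy. That policy has a positive Nash gap independent of $\tau$, because $a=1$ is strictly better when $c=1$. The right side of \eqref{eq:old} with $T=0$ tends to $4\tau\log2$, again a contradiction for small $\tau$.

\end{document}
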